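# Doubly Exponential Convergence of Kleinmichel Quasi-Newton Methods for Nonsmooth Nonconvex Problems with Lipschitz Hessian and KL Exponent below 3/5

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Kleinmichel's positive definite rank-one update for minimizing $f+\varphi$, where $f$ is smooth, $\varphi$ is proper and lower semicontinuous, and neither needs to be convex. We propose a regularized proximal quasi-Newton method that stores $m$ secant pairs, evaluates one gradient per step, and uses no Lipschitz constants. Suppose that the iterates accumulate at a point whose objective value is the limit of theirs, near which $\nabla^2f$ is Lipschitz, and at which the Kurdyka–Łojasiewicz (KL) property of exponent $1/2$ holds. Let $p\le n$ be the dimension of an identifiable manifold at that point. If $m>p$ and a regularization exponent is small enough, then only finitely many iterations are unsuccessful and the sequence converges with R-order greater than one. Parameters tuned to $p$ give the order $1+(1-o(1))\ln p/p$, whose leading term no deterministic first-order method can improve. With suitable parameters, an order above one persists for KL exponents below $3/5$. We assume neither an isolated solution, nor the Dennis–Moré condition, nor linear independence of the steps. Near a nondegenerate minimizer of a smooth function, a suitably scaled and initialized Kleinmichel iteration with unit steps attains the same order with $p=n$, whereas BFGS with unit steps can have R-order one.

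90C26, 90C53, 65K05.

## 1 Introduction

This paper concerns the speed at which secant methods can solve

$$
\operatorname*{minimize}_{x\in\mathbb R^n}\ F(x):=f(x)+\varphi(x).\tag{P}
$$

The following conditions are in force whenever (P) is discussed.

**Assumption 1.**

- (a) The function $f:\mathbb R^n\to\mathbb R$ has a locally Lipschitz gradient.
- (b) The function $\varphi:\mathbb R^n\to\mathbb R\cup\{\infty\}$ is proper and lower semicontinuous.
- (c) $\inf F>-\infty$.

Typical examples combine a regression loss with an $\ell_1$, capped $\ell_1$, SCAD or MCP penalty, or with a sparsity or rank constraint. In such problems $n$ is large, but the solution has few degrees of freedom.

Vom Dahl, De Marchi & Kanzow [20] recently proposed a regularized proximal quasi-Newton method (RPQN) for (P) and equipped it with a limited-memory version of Kleinmichel's update [12]. Their analysis uses only boundedness of the model matrices. It therefore gives the rates of the proximal-gradient method, in particular linear convergence for the KL exponent $1/2$. They ask whether unsuccessful iterations eventually cease, and they call for further study of the update. We show that, with a different scaling and regularization, this update converges doubly exponentially, at an asymptotically optimal order.

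### 1.1 Related work

The classical theory gives superlinear convergence without an order, through the condition of Dennis & Moré [6]. Orders for symmetric updates have required additional structure. Schuller [19] uses accurate line searches and independent steps, and Kleinmichel [12] obtains $n$-step quadratic convergence for restarted line-search variants. For the symmetric rank-one (SR1) update, Conn, Gould & Toint [5] assume uniformly linearly independent steps. Khalfan, Byrd & Schnabel [11] prove $2n$-step quadratic convergence without independence, but assume bounded positive definite matrices and a condition on the denominators. Gay [8] proves $2n$-step quadratic convergence for Broyden's nonsymmetric update. These multi-step quadratic rates correspond to R-orders $1+O(1/n)$.

On smooth nondegenerate problems, the larger order $1+(1+o(1))\ln n/n$ is known for finite-difference methods (Brent [3]) and multipoint secant methods (Jankowska [9], Burdakov [4]). The recent preprint [23] obtains doubly exponential convergence for BFGS by selecting the curvature pairs used in the update.

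A second line of work gives explicit rates for ordinary secant pairs. It includes Rodomanov & Nesterov [18] and Jin & Mokhtari [10] for BFGS, and Ye, Lin, Chang & Zhang [22] for SR1. The closest result for (P) is due to Wang, Fadili & Ochs [21]. Their full-memory cubic SR1 method uses global Lipschitz constants. It has the rate $(C/\sqrt k)^{k/2}$ for the KL exponent $1/2$ and sublinear rates for larger exponents. All these superlinear bounds have the form $\exp(-O(k\ln k))$.

We borrow from [17, 22] the idea of inflating the matrix so that it stays above the Hessian, and our scaling factors have the same form as in [22]. The variational formula (3) is that of the shorted operator [2]. The determinant argument in Lemma 3.2(b) is familiar from online regression [1].

### 1.2 Contributions

Our main tool is an estimate for $m$ consecutive Kleinmichel updates that approximate a slowly varying Hessian from one side (Lemma 3.2). It bounds the product of the secant residuals by a regularized Gram determinant, whatever the position of the steps. We use it as follows.

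- **Smooth problems.** Suppose that the Hessian is Lipschitz and positive definite near the solution, and that the initial matrix lies suitably on one side of it. Then the unit-step Kleinmichel iteration, with suitable scaling and no restarts, has local $m$-step order $1+(m-n)/2$ for every $m>n$ (Theorem 3.3).
- **Nonsmooth nonconvex problems.** We give a globally convergent limited-memory variant of RPQN. Assume a locally Lipschitz Hessian, convergence of the objective values to the value at an accumulation point, a KL exponent below $3/5$, and suitable parameters. Then the R-order exceeds one and unsuccessful iterations cease (Theorem 4.5). For the exponent $1/2$, memory $p+1$ suffices, where $p$ is the dimension of an identifiable manifold. Memory $(1+o(1))p$ gives the order $1+(1-o(1))\ln p/p$ (Corollary 4.6).

Theorem 6.1 shows that the leading term of these orders is optimal among deterministic first-order methods.

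The rates are local, and we do not estimate when they set in. Our variant also differs from [20, Algorithm 1]: its regularization tends to zero, its steps are confined to a ball, and its matrices need not stay bounded. The question about unsuccessful iterations is answered for this variant only.

### 1.3 Organization

Section 2 recalls the required notions. Section 3 analyzes the update and treats smooth problems. Section 4 contains the algorithm for (P) and its convergence theory, and Section 5 explains how to compute its steps. Section 6 bounds the order of arbitrary methods. Two proofs are deferred to Appendix A.

### 1.4 Notation

Norms are Euclidean or spectral, $\preceq$ is the semidefinite order, and $\mathbb B_\nu(x)$ is a closed ball. Given iterates $x^k$, we write

$$
d^k:=x^{k+1}-x^k,\quad r_k:=\|d^k\|,\quad u^k:=d^k/r_k,\quad y^k:=\nabla f(x^{k+1})-\nabla f(x^k),
$$

and $r_{-1}:=0$. If $\nabla^2f$ is $M$-Lipschitz on the segment $[x^k,x^{k+1}]$, then $J_k:=\int_0^1\nabla^2f(x^k+td^k)\,dt$ satisfies

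$$
y^k=J_kd^k,\qquad \|J_k-\nabla^2f(x^k)\|\le\tfrac M2r_k,\qquad \|J_k-\nabla^2f(x^{k+1})\|\le\tfrac M2r_k.\tag{1}
$$

The *R-order* of a sequence $x^k\to x^*$ is $\liminf_{k}|\ln\|x^k-x^*\||^{1/k}$. If it exceeds some $t>1$, then $\|x^k-x^*\|\le\exp(-t^k)$ for large $k$. The letter $C$ denotes positive constants that are independent of the iteration and may change between occurrences.

## 2 Preliminaries

### 2.1 Limiting subdifferential

We write $\partial$ for the limiting subdifferential and call $x$ *stationary* if $0\in\partial F(x)$. Three facts from [16] are needed:

- $\partial F=\nabla f+\partial\varphi$.
- Local minimizers are stationary.
- If $x^k\to x^*$, $F(x^k)\to F(x^*)$ and $\operatorname{dist}(0,\partial F(x^k))\to0$, then $x^*$ is stationary.

### 2.2 Kurdyka–Łojasiewicz property

**Definition 2.1.** The function $F$ has the *KL property of exponent* $\theta\in(0,1)$ at $x^*$ if there are $C_0,\eta>0$ such that

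$$
F(x)-F(x^*)\le C_0\operatorname{dist}(0,\partial F(x))^{1/\theta}
$$

for all $x$ near $x^*$ with $F(x^*)<F(x)<F(x^*)+\eta$.

An exponent below $1/2$ implies the exponent $1/2$, so we only consider $\theta\ge1/2$.

### 2.3 Identifiable manifolds

The next notion follows Drusvyatskiy & Lewis [7].

**Definition 2.2.** An embedded $C^2$ manifold $\mathcal M\ni x^*$ is *identifiable* at a stationary point $x^*$ if it contains every $x$ for which $\|x-x^*\|$, $|F(x)-F(x^*)|$ and $\operatorname{dist}(0,\partial F(x))$ are all sufficiently small.

We do not require $F$ to be smooth on $\mathcal M$. Hence $\mathcal M=\mathbb R^n$ is always admissible, and a smaller manifold only improves the results.

## 3 Kleinmichel matrices

For $H\succ0$, a pair $(d,y)$ and a factor $\gamma>0$, Kleinmichel's formula is

$$
\mathcal K(H,d,y,\gamma):=\gamma H+\frac{(y-\gamma Hd)(y-\gamma Hd)^\top}{\langle y-\gamma Hd,d\rangle}.\tag{2}
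$$

We set $\mathcal K(H,d,y,\gamma):=\gamma H$ if $y=\gamma Hd$.

### 3.1 One-sided approximation

For $E\succeq0$ and a unit vector $u$, let $\mathcal S(E,u):=E-Euu^\top E/\langle u,Eu\rangle$, with $\mathcal S(E,u):=E$ if $Eu=0$. Minimizing a scalar quadratic gives

$$
\langle v,\mathcal S(E,u)v\rangle=\min_{t\in\mathbb R}\,\langle v-tu,E(v-tu)\rangle.\tag{3}
$$

In particular, $0\preceq\mathcal S(E,u)\preceq E$.

**Lemma 3.1.** *Let $H,J\succ0$, $d\ne0$ and $y=Jd$. Suppose that $E:=\pm(\gamma H-J)\succeq0$ for one choice of sign. Then $H_+:=\mathcal K(H,d,y,\gamma)$ is well defined and*

$$
\pm(H_+-J)=\mathcal S(E,d/\|d\|).
$$

*Thus $H_+$ lies between $\gamma H$ and $J$ in the semidefinite order, and it is positive definite.*

*Proof.* We have $y-\gamma Hd=\mp Ed$. The denominator in (2) is $\mp\langle d,Ed\rangle$, which vanishes only if $Ed=0$. Substitution gives the identity. ∎

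### 3.2 A determinant estimate

Given unit vectors $u^0,\dots,u^{m-1}$ and $\tau\in(0,1]$, define

$$
\pi_k:=\min_{c\in\mathbb R^k}\Big\{\Big\|u^k-\sum_{i<k}c_iu^i\Big\|^2+\tau\,(1+\|c\|^2)\Big\},\qquad 0\le k<m.\tag{4}
$$

Clearly $\tau\le\pi_k\le1+\tau=\pi_0$. The number $\pi_k$ is small when $u^k$ is close to a combination of earlier directions with moderate coefficients.

**Lemma 3.2.**

*(a) Let $k<m$. Suppose that $0\preceq E_i\preceq\Lambda I$ for $0\le i\le k$, and that*

$$
E_{i+1}\preceq\mathcal S(E_i,u^i)+\frac{\Lambda\tau}{m^2}I\qquad(0\le i<k).
$$

*Then $\|E_ku^k\|\le\Lambda\sqrt{\pi_k}$.*

*(b) Let $V$ be a subspace of dimension $p\le m$ with $\operatorname{dist}(u^k,V)^2\le\tau$ for all $k$. Then*

$$
\prod_{k=0}^{m-1}\pi_k\le(m+1)^m\,\tau^{m-p}.
$$

*Proof.* (a) Let $c$ attain the minimum in (4), and put $v^i:=u^k-\sum_{j=i}^{k-1}c_ju^j$. Then $v^k=u^k$ and $v^i=v^{i+1}-c_iu^i$. The Cauchy–Schwarz inequality gives $\|v^i\|^2\le m(1+\|c\|^2)$. By (3),

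$$
\langle v^{i+1},E_{i+1}v^{i+1}\rangle\le\langle v^i,E_iv^i\rangle+\frac{\Lambda\tau}{m}(1+\|c\|^2).
$$

Summing over $i<k$ yields

$$
\langle u^k,E_ku^k\rangle\le\Lambda\|v^0\|^2+\Lambda\tau(1+\|c\|^2)=\Lambda\pi_k.
$$

The claim follows from $E_k^2\preceq\Lambda E_k$.

(b) Let $U:=[u^0,\dots,u^{m-1}]$, and stack $U$ on top of $\sqrt\tau I$ to obtain an $(n+m)\times m$ matrix. Then $\pi_k$ is the squared distance of column $k$ from the span of the preceding columns. Gram–Schmidt orthogonalization therefore gives

$$
\prod_k\pi_k=\det(\tau I+U^\top U).
$$

All eigenvalues of $U^\top U$ are at most $m$. Let $P_V$ be the orthogonal projector onto $V$. Since $P_VU$ has rank at most $p$, at least $m-p$ of these eigenvalues are at most $\|U-P_VU\|^2\le m\tau$. ∎

### 3.3 Unit steps on smooth problems

We first apply the estimate in the classical setting $\varphi=0$.

**Theorem 3.3.** *Suppose that $\nabla f(x^*)=0$, that $A:=\nabla^2f(x^*)\succ0$, and that $\nabla^2f$ is $M$-Lipschitz near $x^*$. Let $c\ge M/\lambda_{\min}(A)$, and assume one of*

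$$
(+)\quad H_0\succ A,\qquad\qquad(-)\quad A\succ H_0\succ\tfrac12A.
$$

*With the corresponding sign, consider*

$$
x^{k+1}=x^k-H_k^{-1}\nabla f(x^k),\qquad H_{k+1}=\mathcal K(H_k,d^k,y^k,\gamma_k),\qquad \gamma_k=\exp\big(\pm c(r_{k-1}+r_k)\big).
$$

*If $x^0$ is sufficiently close to $x^*$, then the iteration is well defined and all $H_k$ are positive definite. Either it reaches $x^*$ in finitely many steps, or $x^k\to x^*$ and for every $m>n$ there is $C_m$ with*

$$
\|x^{k+m}-x^*\|\le C_m\|x^k-x^*\|^{1+(m-n)/2}\qquad\text{for all }k.\tag{5}
$$

*In particular, the convergence is $(n+2)$-step quadratic, and the R-order is at least $1+(\ln n-\ln\ln n-O(1))/n$ as $n\to\infty$.*

*Proof.* Put $e_k:=\|x^k-x^*\|$ and choose $\frac12<a<1<b$ with $aA\prec H_0\prec bA$. We show by induction that

$$
aA\preceq H_k\preceq bA\qquad\text{and}\qquad E_k:=\pm(\gamma_kH_k-J_k)\succeq0.
$$

Suppose that the first property holds up to index $k$ and the second up to $k-1$. For $i\le k$, the eigenvalues of $H_i^{-1}A$ lie in $[1/b,1/a]\subset(0,2)$. Near $x^*$, each step thus reduces the error in the $A$-norm by a fixed factor. Hence $r_i\le Ce_i$ and $\sum_{i\le k}r_i\le Ce_0$.

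For small $e_0$ we have $J_i\succeq\frac12\lambda_{\min}(A)I$. For $k\ge1$, (1) then gives

$$
e^{-c(r_{k-1}+r_k)}J_{k-1}\preceq J_k\preceq e^{c(r_{k-1}+r_k)}J_{k-1}.
$$

Since $\pm(H_k-J_{k-1})\succeq0$ by Lemma 3.1, we obtain $E_k\succeq0$. For $k=0$, this follows from the strict inequality between $H_0$ and $A$.

By repeated use of Lemma 3.1, $H_{k+1}$ lies between $\gamma_0\cdots\gamma_kH_0$ and $J_k$. These two matrices are within $Ce_0$ of $H_0$ and $A$, respectively. This completes the induction for small $e_0$. It also proves convergence, with $e_i\le Ce_k$ for $i\ge k$.

Now fix $k$ and $m>n$. All $E_i$ are bounded by a constant $\Lambda$. For $i\ge k$, the matrix

$$
E_{i+1}-\mathcal S(E_i,u^i)=\pm\big((\gamma_{i+1}-1)H_{i+1}+J_i-J_{i+1}\big)\tag{6}
$$

has norm at most $Ce_k$. Put $\tau:=C_1m^2e_k$ with $C_1\ge1$ sufficiently large. If $\tau>1$, then (5) follows from $e_{k+m}\le Ce_k$.

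Otherwise Lemma 3.2 applies to $u^k,\dots,u^{k+m-1}$, and we index the numbers (4) accordingly. We have

$$
\nabla f(x^{i+1})=y^i-H_id^i=\mp E_id^i+(\gamma_i-1)H_id^i.
$$

For $k<i<k+m$, we also have $|\gamma_i-1|\le C\tau\le C\sqrt{\pi_i}$. Thus $e_{i+1}\le C\sqrt{\pi_i}\,e_i$. This inequality holds for $i=k$ as well, because $\pi_k\ge1$. Multiplying and applying Lemma 3.2(b) with $V=\mathbb R^n$ gives (5).

By (5), the R-order is at least $(1+(m-n)/2)^{1/m}$. The last assertions follow with $m=n+2$ and $m=n+\lceil n/\ln n\rceil$. ∎

In case $(-)$ one has $\gamma_k\le\langle y^k,d^k\rangle/\langle d^k,H_kd^k\rangle$, which is the closure of the range considered in [12, 20]. Case $(+)$ corresponds to the corrected SR1 method of [22].

No such theorem holds for BFGS. The next example uses a two-dimensional recursion of the kind studied by Powell [15]. Its proof is in Appendix A.

**Proposition 3.4.** *Let $f(x)=\frac12\|x\|^2$ on $\mathbb R^2$ and $H_0=I+\lambda_0w^0(w^0)^\top$, where $\|w^0\|=1$ and $0<\lambda_0\le1/10$. Let $x^0\neq0$ be such that $H_0^{-1}x^0$ makes the angle $\pi/4$ with $w^0$. Then BFGS with unit steps converges, but $\|x^k\|\ge\exp(-Ck^2)\|x^0\|$. Its R-order is therefore one.*

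## 4 Methodology and convergence analysis

Three difficulties arise in passing to (P).

- The Hessian may be indefinite. We therefore apply (2) to the shifted pairs $(d^i,y^i+\sigma d^i)$.
- The Lipschitz constants are unknown. We let $\sigma$ grow logarithmically as the residual decreases, which does not affect the order.
- Solutions need not be isolated, so the step lengths must be controlled. We use a regularization parameter that is a power of the residual and is reset every $m$ steps.

### 4.1 Algorithm

For a symmetric matrix $B_k$ and $\mu>0$, define

$$
q_k(d):=f(x^k)+\langle\nabla f(x^k),d\rangle+\tfrac12\langle d,B_kd\rangle+\varphi(x^k+d),\qquad \hat q_k(d):=q_k(d)+\tfrac\mu2\|d\|^2.
$$

Given a radius $R>0$, we call $d$ *admissible* if

$$
\|d\|\le R,\qquad \hat q_k(d)\le\hat q_k(0),\qquad \operatorname{dist}(0,\partial\hat q_k(d))\le\mu\|d\|\ \text{ whenever }\|d\|<R/2.\tag{7}
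$$

This is an inexact, localized form of the local proximity operator in [20]. Any minimizer of $\hat q_k$ over $\mathbb B_R(0)$ is admissible, so admissible steps exist. The actual and predicted reductions are

$$
\mathrm{ared}:=F(x^k)-F(x^k+d),\qquad \mathrm{pred}:=F(x^k)-q_k(d).
$$

The index $k$ counts accepted steps. *Cycle* $j$ consists of the indices $jm\le k<(j+1)m$.

> **Algorithm 1** (Regularized proximal limited-memory Kleinmichel method).
>
> Choose $m\ge1$, $\alpha\in(0,2/5)$, $c_1\in(0,1)$ and $x^0\in\operatorname{dom}\varphi$. Set $\varepsilon_0=1$. For $k=0,1,2,\dots$:
>
> 1. With $j=\lfloor k/m\rfloor$, set $\sigma=1+\ln(1/\varepsilon_j)$, $\mu=\varepsilon_j^{\alpha}$ and $R=\varepsilon_j^{2\alpha}$.
> 2. Set $H=2\sigma I$. For $i=\max\{0,k-m\},\dots,k-1$, let $\gamma_i=(1+r_{i-1})(1+r_i)$. Replace $H$ by $\mathcal K(H,d^i,y^i+\sigma d^i,\gamma_i)$ if the denominator in (2) is negative and the result is positive definite. Otherwise replace $H$ by $\gamma_iH$.
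> 3. Set $B_k=(1+r_{k-1})H-\sigma I$.
> 4. Find an admissible step $d$. If $d=0$, stop.
> 5. If $\mathrm{ared}<c_1\mathrm{pred}$, double $\mu$ and return to Step 4 (*unsuccessful iteration*).
> 6. Set $x^{k+1}=x^k+d$ and $\mu_k=\mu$. If $r_k<R/2$, set $\rho_k=\min\{1,\|y^k-B_kd^k\|+2\mu_kr_k\}$. Otherwise set $\rho_k=1$.
> 7. If $k$ is the last index of cycle $j$, let $\varepsilon_{j+1}$ be the smallest $\rho_i$ in that cycle.

The matrix $B_k$ is a multiple of the identity plus a matrix of rank at most $m$, so the storage is $O(mn)$. Since $r_i\le1$ and every rank-one correction in Step 2 is negative semidefinite,

$$
\|B_k\|\le4^{m+1}\sigma.\tag{8}
$$

If the algorithm stops, then $x^k$ is stationary by (7). Otherwise $\rho_k>0$, and the sum rule together with (7) gives

$$
\operatorname{dist}(0,\partial F(x^{k+1}))\le\rho_k\qquad\text{whenever }\rho_k<1.\tag{9}
$$

From now on we suppose that the algorithm does not stop.

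### 4.2 Global convergence

**Lemma 4.1.** *Suppose that Assumption 1 holds. Then each step is accepted after finitely many trials, and*

$$
F(x^k)-F(x^{k+1})\ge\tfrac{c_1}2\mu_kr_k^2.\tag{10}
$$

*Moreover, $r_k\to0$, and $\mu_k\le C\sigma$ along every bounded subsequence of iterates.*

*Proof.* Admissibility gives $\mathrm{pred}\ge\frac\mu2\|d\|^2$, which implies (10). We also have

$$
\mathrm{pred}-\mathrm{ared}=f(x^k+d)-f(x^k)-\langle\nabla f(x^k),d\rangle-\tfrac12\langle d,B_kd\rangle.\tag{11}
$$

If $\nabla f$ is $L_k$-Lipschitz on $\mathbb B_1(x^k)$, the right-hand side is at most $\frac12(L_k+\|B_k\|)\|d\|^2$. A trial is therefore accepted as soon as $(1-c_1)\mu\ge L_k+\|B_k\|$. With (8), this proves finiteness and the bound on $\mu_k$.

Finally, $\mu_k\ge\sqrt R\ge\sqrt{r_k}$. Summing (10) gives $\sum_kr_k^{5/2}<\infty$. ∎

**Theorem 4.2.** *Suppose that Assumption 1 holds, and let $x^*$ be an accumulation point of $\{x^k\}$. Then $x^{jm}\to x^*$ and $\varepsilon_j\to0$ along some subsequence of cycles. If $F(x^k)\to F(x^*)$, then $x^*$ is stationary.*

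*Proof.* Since $r_k\to0$, shifting the indices of a convergent subsequence by bounded amounts does not change its limit. Hence $x^{jm}\to x^*$ along a subsequence of cycles.

If $\varepsilon_j$ is not bounded away from zero along it, we pass to a further subsequence. Otherwise $\sigma$, $1/R$, $B_k$ and $\mu_k$ are bounded in these cycles. Then eventually $r_k<R/2$ and $\rho_k\le Cr_k\to0$, so the cycles $j+1$ have the required property.

For large $j$ in the subsequence, $\varepsilon_j=\rho_i<1$ for some $i$ in cycle $j-1$. The points $x^{i+1}$ converge to $x^*$, and stationarity follows from (9). ∎

The condition $F(x^k)\to F(x^*)$ also appears in [20]. It holds automatically if $\varphi$ is continuous on its domain.

### 4.3 Convergence under the KL property

**Assumption 2.** The sequence $\{x^k\}$ has an accumulation point $x^*$, and the following hold.

- (a) $F(x^k)\to F(x^*)$.
- (b) The function $f$ has a Lipschitz Hessian near $x^*$.
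- (c) The function $F$ has the KL property of exponent $\theta\in[\frac12,\frac35)$ at $x^*$.
- (d) The manifold $\mathcal M$, of dimension $p\ge1$, is identifiable at $x^*$.
- (e) The parameters satisfy

$$
2-\frac1\theta<\alpha<\frac1{5\theta},\qquad g:=m-\Big\lfloor p\,\frac{1-\alpha\theta}{1-5\alpha\theta}\Big\rfloor\ge1.
$$

The interval for $\alpha$ is nonempty because $\theta<3/5$, and (e) implies $m>p$. Define

$$
\beta:=\frac1{2\theta}-\frac\alpha2,\qquad b_0:=1,\qquad b_{i+1}:=\frac\alpha2+\frac{b_i}{2\theta}.\tag{12}
$$

By (e), we have $\beta>2\alpha$ and $b_1>1$. Thus $\{b_i\}$ is increasing and $b_g>1$. Write $\Delta_k:=F(x^k)-F(x^*)$. By (10), this sequence is positive and decreases to zero.

Choose $\nu,\eta\in(0,1)$ and $L,M,C_0>0$ with the following properties on $\mathbb B_{2\nu}(x^*)$:

- The Hessian is $M$-Lipschitz and has norm at most $L$.
- The inequality in Definition 2.1 holds.
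- Every $x$ with $|F(x)-F(x^*)|<\eta$ and $\operatorname{dist}(0,\partial F(x))<\eta$ lies in $\mathcal M$.
- The tangent spaces of $\mathcal M$ vary Lipschitz continuously, and $\operatorname{dist}(x'-x,T_x\mathcal M)\le C\|x'-x\|^2$ for $x,x'\in\mathcal M$.

Next choose $j_0\ge2$ such that, for all $k\ge(j_0-1)m-1$,

$$
\Delta_k<\eta,\qquad mr_k\le\nu/2,\qquad(1+r_k)^{2m+2}\le3/2.\tag{13}
$$

We call cycle $j$ *local* if $j\ge j_0$, $\|x^{jm}-x^*\|\le\nu$ and $\varepsilon_j\le\bar\varepsilon$. The threshold $\bar\varepsilon\in(0,1)$ is so small that $\sigma\ge\max\{2L,M\}$ and $R\le\nu/2$ in local cycles. It will be reduced finitely many times below.

For a local cycle, put

$$
l:=jm,\qquad\varepsilon:=\varepsilon_j,\qquad\mu:=\varepsilon^\alpha,\qquad\delta:=(2C_0/c_1)^{1/2}\varepsilon^\beta,\qquad\tau:=4m^2\delta.
$$

As $\beta>2\alpha$, we may assume that $\delta<R/2$ and $\tau\le1$. Let $\pi_l,\dots,\pi_{l+m-1}$ be the numbers (4) for the directions $u^l,\dots,u^{l+m-1}$.

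**Lemma 4.3.** *Suppose that Assumptions 1 and 2 hold. A local cycle contains no unsuccessful iteration, and each of its steps satisfies*

$$
r_k\le\Big(\frac{2\Delta_k}{c_1\mu}\Big)^{1/2}\le\delta,\qquad\rho_k\le C\sigma\,(\sqrt{\pi_k}+\mu)\,r_k.\tag{14}
$$

*Moreover, $\varepsilon_{j+1}\le C\sigma\varepsilon^\beta$ and $x^{l+1},\dots,x^{l+m}\in\mathcal M$.*

*Proof.* By (13), the points $x^{l-m},\dots,x^{l+m}$ and all trial points of the cycle lie in $\mathbb B_{2\nu}(x^*)$. We have $\varepsilon=\rho_i<1$ for some $i$ in the preceding cycle. The KL inequality at $x^{i+1}$ and (9) therefore give

$$
\Delta_l\le C_0\varepsilon^{1/\theta}.\tag{15}
$$

*The model majorizes the Hessian.* Fix $k$ in the cycle. Let $H_{k-m}=2\sigma I,\dots,H_k$ be the successive matrices formed in Step 2 for this $k$. Put

$$
\hat A_i:=\nabla^2f(x^i)+\sigma I,\qquad\hat J_i:=J_i+\sigma I.
$$

Their eigenvalues lie in $[\sigma/2,3\sigma/2]$. Since $\sigma\ge M$, (1) implies

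$$
(1+r_i)\hat A_i\succeq\hat J_i,\qquad(1+r_i)\hat J_i\succeq\hat A_{i+1}.
$$

We claim that $(1+r_{i-1})H_i\succeq\hat A_i$ for $k-m\le i\le k$. This is clear for $i=k-m$. If it holds for some $i$, then

$$
E_i:=\gamma_iH_i-\hat J_i\succeq0.
$$

For $i<k$, Lemma 3.1 shows that the safeguard in Step 2 omits the correction only when $E_id^i=0$. In either case, $H_{i+1}=\hat J_i+\mathcal S(E_i,u^i)\succeq\hat J_i$, and the claim follows for $i+1$.

In particular, $B_k\succeq\nabla^2f(x^k)$. Also, $H_{i+1}\preceq\gamma_iH_i$ and (13) give

$$
0\preceq E_i\preceq\gamma_iH_i\preceq3\sigma I\qquad(k-m\le i\le k).
$$

*The first trial is accepted.* By (11) and $\|d\|\le R=\mu^2$,

$$
\mathrm{pred}-\mathrm{ared}\le\tfrac M6\|d\|^3\le\tfrac{M\mu}3\,\mathrm{pred}.
$$

For small $\bar\varepsilon$, the last factor $M\mu/3$ is at most $1-c_1$. Hence $\mu_k=\mu$. The bounds on $r_k$ now follow from (10) and (15).

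*The residual estimate.* For $l\le i<k$, both $r_i$ and $r_{i+1}$ are at most $\delta$. Identity (6), with the plus sign, then gives

$$
\|E_{i+1}-\mathcal S(E_i,u^i)\|\le9\sigma\delta+M\delta\le\frac{3\sigma\tau}{m^2}.
$$

Lemma 3.2(a), applied to $E_l,\dots,E_k$ with $\Lambda=3\sigma$, yields $\|E_ku^k\|\le3\sigma\sqrt{\pi_k}$. The matrices $E_i$ depend on $k$, but the numbers $\pi_i$ do not. Since

$$
y^k-B_kd^k=-E_kd^k+r_k(1+r_{k-1})H_kd^k
$$

and $r_k<R/2$, we obtain $\rho_k\le(3\sigma\sqrt{\pi_k}+3\sigma\delta+2\mu)r_k$. This proves (14), because $\delta\le\mu$.

Finally, $\pi_k\le2$ gives $\rho_k\le C\sigma\varepsilon^\beta$. For small $\bar\varepsilon$ this is less than $\eta$, so $x^{k+1}\in\mathcal M$ by (9). ∎

The determinant estimate now shows that at least $g$ steps of each cycle make superlinear progress.

**Lemma 4.4.** *Suppose that Assumptions 1 and 2 hold. If cycle $j$ is local and $x^{jm}\in\mathcal M$, then $\varepsilon_{j+1}\le C\sigma^g\varepsilon_j^{b_g}$.*

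*Proof.* The points $x^l,\dots,x^{l+m}$ lie on $\mathcal M$, within distance $m\delta$ of $x^l$. With $V:=T_{x^l}\mathcal M$, we thus have $\operatorname{dist}(u^k,V)\le C\delta\le\sqrt\tau$ for small $\bar\varepsilon$.

Call an index $k$ of the cycle *good* if $\pi_k\le\mu^2$, and let $N$ be the number of other indices. Lemma 3.2(b) and $\pi_k\ge\tau$ give

$$
\mu^{2N}\tau^{m-N}\le(m+1)^m\tau^{m-p}.
$$

Taking logarithms, we find

$$
N(\beta-2\alpha)\le p\beta+\frac{C}{\ln(1/\varepsilon)}.
$$

Since $N$ is an integer, for small $\bar\varepsilon$ this implies $N\le\lfloor p\beta/(\beta-2\alpha)\rfloor=m-g$. Hence there are good indices $k_1<\dots<k_g$.

At a good index, (14), (9) and the KL inequality give

$$
\rho_k\le C\sigma\sqrt{\mu\Delta_k},\qquad\Delta_{k+1}\le C_0\rho_k^{1/\theta}.
$$

By (15) and monotonicity of $\{\Delta_k\}$, we get $\rho_{k_1}\le C\sigma\varepsilon^{b_1}$. Likewise,

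$$
\rho_{k_{i+1}}\le C\sigma\,\varepsilon^{\alpha/2}\rho_{k_i}^{1/(2\theta)}.
$$

As $2\theta\ge1$, induction and (12) give $\rho_{k_i}\le C\sigma^i\varepsilon^{b_i}$. The claim follows from $\varepsilon_{j+1}\le\rho_{k_g}$. ∎

**Theorem 4.5.** *Suppose that Assumptions 1 and 2 hold. Then Algorithm 1 performs only finitely many unsuccessful iterations, and the entire sequence $\{x^k\}$ converges to $x^*$ with R-order at least $b_g^{1/m}>1$.*

*Proof.* Fix $t_0\in(1,b_g)$. Since $\sigma=1+\ln(1/\varepsilon_j)$, we can reduce $\bar\varepsilon$ so that Lemma 4.4 gives $\varepsilon_{j+1}\le\varepsilon_j^{t_0}$.

By Theorem 4.2, there are local cycles for which $\varepsilon_j$ and $\|x^{jm}-x^*\|$ are arbitrarily small. By Lemma 4.3, their successors have the same property and start on $\mathcal M$. We can therefore choose a local cycle $j_1$ such that

$$
x^{j_1m}\in\mathcal M,\qquad\|x^{j_1m}-x^*\|+m\Big(\frac{2C_0}{c_1}\Big)^{1/2}\sum_{i\ge0}\varepsilon_{j_1}^{\beta t_0^i}\le\nu.
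$$

Lemmas 4.3 and 4.4 show by induction that every cycle $j\ge j_1$ is local, starts on $\mathcal M$, and satisfies $\varepsilon_{j+1}\le\varepsilon_j^{t_0}$. Indeed, the displayed inequality bounds the distance of all later iterates from $x^*$.

None of these cycles contains an unsuccessful iteration. The step lengths are summable, so $\{x^k\}$ converges, necessarily to $x^*$. Moreover, $\|x^k-x^*\|\le C\varepsilon_j^\beta$ for $k\ge jm$ and $j\ge j_1$.

Finally, for every $t\in(1,b_g)$, Lemma 4.4 gives $\varepsilon_{j+1}\le\varepsilon_j^t$ for all large $j$. Hence the R-order is at least $t^{1/m}$, and we let $t\uparrow b_g$. ∎

**Corollary 4.6.** *Suppose that Assumption 1 and Assumption 2(a)–(d) hold with $\theta=1/2$.*

*(a) If $m>p$ and $\alpha<2/(4m+1)$, then the R-order is at least*

$$
\Big(1+\frac{\alpha(m-p)}2\Big)^{1/m}>1.
$$

*(b) If $p$ is sufficiently large, $\alpha=1/\ln p$ and $m=\lceil p(1+3/\ln p)\rceil$, then the R-order is at least*

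$$
1+\frac{\ln p-2\ln\ln p-O(1)}{p}.
$$

*Proof.* Here $b_g=1+\alpha g/2$ and $g=m-p-\lfloor4\alpha p/(2-5\alpha)\rfloor$. In (a), we have $\alpha(4p+5)<2$, so the floor vanishes. In (b), $g=(1+o(1))p/\ln p$. Hence $\ln b_g=\ln p-2\ln\ln p+O(1)$, and we use $b_g^{1/m}\ge1+(\ln b_g)/m$. ∎

**Remark 4.7.** Consider the $\ell_1$, capped $\ell_1$, SCAD or MCP penalty with slope $\lambda$ at the origin. Then

$$
\mathcal M=\{x: x_i=0\text{ whenever }x_i^*=0\text{ and }|\nabla_if(x^*)|<\lambda\}
$$

is identifiable, where $i$ ranges over the penalized coordinates. Indeed, if such a coordinate is small and nonzero, the corresponding entry of every subgradient of $F$ is bounded away from zero. Strict complementarity is not needed.

By Li & Pong [13], the KL exponent is $1/2$ for least-squares and logistic losses with the $\ell_1$ or capped $\ell_1$ penalty, and for least squares with SCAD or MCP. For these problems, Assumption 2(a)–(c) holds at every accumulation point. They include the logistic regression models tested in [20].

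## 5 Solution of the proximal subproblems

Conditions (7) do not require a global solution of the nonconvex subproblem. Recall that $\varphi$ is *prox-bounded* if it is bounded below by a quadratic function.

**Proposition 5.1.** *Suppose that Assumption 1 holds and $\varphi$ is prox-bounded. Then an admissible step can be computed with finitely many evaluations of the ordinary proximity operator of $\varphi$, and with no further evaluation of $f$ or $\nabla f$.*

*Proof.* Put $G:=B_k+\mu I$. Apply the proximal-gradient method to $\hat q_k$, starting at $d=0$. Use a stepsize $t$ that is below the prox-boundedness threshold and satisfies $t\|G\|\le1/2$. Whenever an inner step $s$ is longer than $R/2$, discard it and halve $t$.

Each retained step decreases $\hat q_k$ by at least $\|s\|^2/(4t)$. It also supplies the subgradient $(G-t^{-1}I)s$ at the new point $d$. Stop if this subgradient has norm at most $\mu\|d\|$, or if $\|d\|\ge R/2$. In both cases $d$ is admissible.

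Suppose that the procedure never stops. Its iterates stay in $\mathbb B_{R/2}(0)$, and $\varphi(x^k+d)$ is bounded above along them. Prox-boundedness then gives $\|s\|\le C\sqrt t$ for small $t$, so $t$ is halved only finitely often. Since $\hat q_k$ is bounded below on the ball, the inner steps and the subgradients tend to zero.

The first retained step is nonzero, so it strictly decreases $\hat q_k$. By lower semicontinuity, all later iterates are bounded away from $d=0$. The stopping test is therefore eventually met, a contradiction. ∎

## 6 Optimality of the order

A *deterministic first-order method* starts from a fixed point $x^0$ and chooses $x^{k+1}$ as an arbitrary function of the values and gradients at $x^0,\dots,x^k$. Its memory is unrestricted. Let $\omega_p>1$ be the root of $t^p=t^{p-1}+1$. Then

$$
\omega_p=1+\frac{\ln p-\ln\ln p+o(1)}p.
$$

The following bound uses a resisting oracle in the sense of [14]; see [9] for related questions about multipoint secant information. The proof is in Appendix A.

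**Theorem 6.1.** *For every $p\ge2$ and every deterministic first-order method on $\mathbb R^p$, there is a function $f$ with $1$-Lipschitz Hessian and $\|\nabla^2f-I\|\le1/4$ whose minimizer $x^*$ satisfies*

$$
\|x^k-x^*\|\ge\exp(-C\omega_p^k)\qquad\text{for all }k.
$$

To view this as an instance of (P), let $f$ depend on the first $p$ coordinates and let $\varphi$ be the indicator of $\mathbb R^p\times\{0\}$. This subspace is identifiable, the KL exponent is $1/2$, and the method may know $\varphi$ completely.

Under the hypotheses of Theorem 4.5, Algorithm 1 eventually evaluates $f$ and $\nabla f$ at one point per step, so the two counts are comparable. Thus Corollary 4.6(b) is optimal in its leading term $\ln p/p$. Theorem 3.3 also matches the second term.

## 7 Conclusion

With a scaling that tends to one, Kleinmichel's update extracts enough information from ordinary secant pairs to reach an asymptotically optimal order of convergence. Under a locally Lipschitz Hessian, convergence of the objective values and the KL exponent $1/2$, this extends to nonsmooth nonconvex problems. The memory needed is then governed by the dimension of an identifiable manifold.

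Some questions remain. We do not know whether the restriction $\theta<3/5$ is necessary for this update, or how Algorithm 1 behaves when $m\le p$. The best order uses parameters tuned to $p$, and an adaptive choice would be preferable. The method has not been tested numerically.

## Appendix A. Omitted proofs

### Proof of Proposition 3.4

Since $y^k=d^k$, the secant equation gives $H_{k+1}=I+\lambda_{k+1}w^{k+1}(w^{k+1})^\top$ for a unit vector $w^{k+1}\perp u^k$. Put $c_k:=|\langle w^k,u^k\rangle|$. The BFGS identity $\det H_{k+1}=\det H_k\,\langle y^k,d^k\rangle/\langle d^k,H_kd^k\rangle$ yields

$$
\lambda_{k+1}=\lambda_k\frac{1-c_k^2}{1+\lambda_kc_k^2}.
$$

Moreover,

$$
x^{k+1}=(I-H_k)d^k=-\lambda_k\langle w^k,d^k\rangle w^k.
$$

Thus $d^{k+1}$ is parallel to $H_{k+1}^{-1}w^k$. Expanding this vector in the basis $u^k,w^{k+1}$ shows that $t_k:=c_k/\sqrt{1-c_k^2}$ satisfies

$$
t_{k+1}=\frac1{t_k(1+\lambda_{k+1})},\qquad t_0=1.
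$$

As long as $t_i\in[1/2,2]$ for $i\le k$, we have $c_i^2\in[1/5,4/5]$ and $\lambda_i/6\le\lambda_{i+1}\le4\lambda_i/5$. Then

$$
|\ln t_{k+1}|\le\sum_{i=1}^{k+1}\lambda_i\le4\lambda_0<\ln2.
$$

By induction, these bounds hold for all $k$. Since $\|x^k\|/1.1\le r_k\le\|x^k\|$, we obtain

$$
\tfrac13\lambda_06^{-k}\|x^k\|\le\|x^{k+1}\|\le\lambda_0\|x^k\|.
$$

Multiplying these inequalities proves the claim. ∎

### Proof of Theorem 6.1

Let $c\in(0,1/13]$ be a small constant. Define

$$
s_k:=1\quad(k\le0),\qquad s_{k+1}:=c\,2^{-k}s_ks_{k-p+1}\quad(k\ge0).
$$

Then $s_{k+1}\le cs_k$ for $k\ge0$. The numbers $a_k:=\ln(1/s_k)$ satisfy a linear recurrence with characteristic polynomial $t^p-t^{p-1}-1$ and an inhomogeneous term of size $O(k+1)$. Hence $a_k\le C\omega_p^k$.

We construct functions $f_k$ with minimizers $z^k$, points $x^k$, and affine functions $\ell_k$ with unit gradients $v^k$, such that:

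1. The points $x^0,\dots,x^k$ are the first queries of the method on $f_k$.
2. We have $\ell_k(x^i)=0$ for $\max\{0,k-p+1\}\le i\le k$, and $|\ell_k(z^k)|\ge2s_k$.
3. We have $\|z^k-z^{k-1}\|\le12s_k$ if $k\ge1$.

Properties 2 and 3 imply, for $i\le k$,

$$
\|x^i-z^k\|\ge|\ell_i(z^k)|\ge2s_i-12\sum_{j>i}s_j\ge s_i.\tag{16}
$$

To start, choose a unit vector $v^0$ and set $z^0:=x^0+2v^0$, $f_0(x):=\frac12\|x-z^0\|^2$ and $\ell_0(x):=\langle v^0,x-x^0\rangle$.

Given stage $k$, let $x^{k+1}$ be the next query on $f_k$. Any $p$ points lie on a hyperplane, so we can choose $\ell_{k+1}$ with the required zeros. If $|\ell_{k+1}(z^k)|\ge2s_{k+1}$, put $f_{k+1}:=f_k$.

Otherwise put $R:=s_{k-p+1}$ and $f_{k+1}:=f_k+h$, where

$$
h(x):=8s_{k+1}\,\psi\Big(\frac{x-z^k}R\Big)\,\frac{\ell_k(x)}{\ell_k(z^k)}\,\ell_{k+1}(x).
$$

Here $\psi$ is a fixed smooth function that equals one near the origin and is supported in the open unit ball.

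*Consistency.* By (16), the points $x^i$ with $i\le k-p+1$ lie outside the support of $h$. At the remaining points $x^i$ with $i\le k$, both $\ell_k$ and $\ell_{k+1}$ vanish. Thus $h$ and $\nabla h$ vanish at $x^0,\dots,x^k$, which gives property 1.

*Smoothness.* In the variable $(x-z^k)/R$, the affine function $\ell_k/\ell_k(z^k)$ has coefficients of size at most $R/s_k$. Those of $\ell_{k+1}$ have size at most $R$. Therefore

$$
\|D^ih\|\le C_\psi\frac{s_{k+1}}{s_k}R^{2-i}\le C_\psi\,c\,2^{-k}\qquad(0\le i\le3),
$$

where $C_\psi$ depends only on $\psi$. Choose $c\le1/(8C_\psi)$. Then every $f_k$ satisfies $\|\nabla^2f_k-I\|\le1/4$ and $\|D^3f_k\|\le1/4$.

*Motion of the minimizer.* We have $\nabla h(z^k)=8s_{k+1}(v^{k+1}+\vartheta v^k)$ with $|\vartheta|\le s_{k+1}/s_k\le c$. Let $\bar A$ be the average Hessian of $f_{k+1}$ on $[z^k,z^{k+1}]$. Then

$$
z^{k+1}-z^k=-\bar A^{-1}\nabla h(z^k),\qquad\|\bar A^{-1}-I\|\le\tfrac13.
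$$

It follows that $\|z^{k+1}-z^k\|\le12s_{k+1}$ and

$$
|\langle v^{k+1},z^{k+1}-z^k\rangle|\ge8s_{k+1}\big(\tfrac23-\tfrac43c\big)\ge4s_{k+1}.
$$

Hence $|\ell_{k+1}(z^{k+1})|\ge2s_{k+1}$, which completes the induction.

The perturbations are summable together with their first three derivatives. The limit $f:=\lim_kf_k$ therefore has the stated regularity, and its minimizer is $x^*=\lim_kz^k$. Its values and gradients at $x^0,\dots,x^k$ agree with those of $f_k$, so the method generates $\{x^k\}$ on $f$. Letting $k\to\infty$ in (16) gives $\|x^i-x^*\|\ge s_i\ge\exp(-C\omega_p^i)$. ∎
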